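# The Depth of ReLU Transformers for Contextual Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

To memorize a dataset, a Transformer must distinguish occurrences of the same token in different contexts. One Softmax attention layer can do this at every sequence length. Recent theory of prompt tuning uses ReLU attention instead, and we ask what the same task costs there. We determine the necessary depth up to an absolute constant factor, jointly in the sequence length $N$, the embedding size $D\ge D_0$, the number of heads $H$ and the prompt length $M$. With $W=HD^2$, it is

$$
\Theta\left(\frac{\log N}{\sqrt{W\log N}+MD}+\log\Big(2+\frac{\log N}{\log (W+M)}\Big)\right).
$$

In particular, with constant width, constantly many heads and no prompt, $\Theta(\sqrt{\log N})$ layers are necessary and sufficient. The upper bound does not depend on the number of sequences, the vocabulary or the distance between tokens. The lower bound allows arbitrary real weights and an arbitrary token-wise readout. We also show that a backbone of fixed size needs $N^{\Omega(1)}$ prompt tokens or generation steps merely to tell contexts apart.

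## 1 Introduction

Transformers interpret each token in the light of the sequence around it. Constructive proofs of their memorization ability therefore begin with a *contextual mapping*, which gives every pair of a token and a context its own representation [Yun et al., 2020; Kim et al., 2023]. A token-wise network then attaches the labels. The first stage is the one that requires attention.

**Softmax or ReLU?** Kajitsuka and Sato [2023] showed that one Softmax head is a contextual mapping for any finite set of sequences with nonzero, non-repeating tokens. Wang and Lin [2025] study prompt tuning with ReLU attention. To separate $n$ contexts of length $N$, they spend $\tilde O(\sqrt n)$ prompt tokens and $\tilde O(N\sqrt n)$ generation steps. Their Appendix D.5 gives two sequences that one ReLU attention layer, applied to the raw tokens, cannot separate. That example disappears once the embedding supplies a constant coordinate, so it leaves open whether ReLU attention has any lasting disadvantage.

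**Precision or size?** A finite dataset asks for only finitely many distinct outputs, and one real coordinate has room for all of them. One might thus expect a few layers with well-chosen real weights to suffice. Alternatively, the size might have to grow with the dataset, as it does in the construction of Wang and Lin. This leads to our question: *how many ReLU attention layers does it take to tell contexts apart, and how many of them can a prompt replace?* Neither expectation turns out to be correct.

**Main Contributions**

- We find the optimal depth up to a constant factor, for all $N$, $H$, $M$ and all $D$ above an absolute constant (Theorem 3.1). For constant $D,H$ and no prompt, it is $\Theta(\sqrt{\log N})$.
- Below a constant fraction of this depth, some dataset with two labels cannot be memorized by any choice of weights, prompt and token-wise readout.
- The lower bound extends to autoregressive generation, where $K$ generated tokens count only as $K$ additional prompt tokens (Theorem 4.1).

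### 1.1 Related Works

**Contextual Mappings and Prompts** Yun et al. [2020] introduced contextual mappings, with depth growing with the vocabulary. Kim et al. [2023] used $2N$ attention layers. Kajitsuka and Sato [2023] asked for the minimal depth, settled it for Softmax, and showed that one Hardmax layer fails. Kajitsuka and Sato [2024] separated $n$ sequences by summing a ReLU network of size $\tilde O(\sqrt n)$. Wang and Lin [2025] moved that network into a prompt using the emulation of Nakada et al. [2025]. Meyer et al. [2025] limit the memory of prompts by covering arguments, which involve norms and a target accuracy. Our bounds involve neither. We know of no earlier depth lower bound for ReLU contextual mappings that grows with $N$, and no upper bound that is sublinear in $N$ and independent of the dataset.

**Piecewise Polynomial Networks on Multisets** Piecewise linear pooling is not injective on continuous domains [Amir et al., 2023; Reshef and Dym, 2025], although it can be on finite ones. Aamand et al. [2022] give polylogarithmic upper bounds and logarithmic lower bounds for simulating color refinement by ReLU graph networks. Closest to our lower bound, Khalife and Basu [2023] prove that a fixed piecewise polynomial graph network confuses some pair of trees. We use their idea of counting outputs as integer combinations of finitely many reals. We make the count quantitative and uniform over the weights, and then show that it can be attained. The cubic structure of ReLU attention is described by Lai et al. [2024].

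**Programming with Attention** Our construction borrows several familiar tools:

- gating by large attention scores [Bai et al., 2023; Nakada et al., 2025];
- counting and ranking by attention [Weiss et al., 2021];
- Newton iteration inside a Transformer [Giannou et al., 2023];
- tokens as parallel processors [Sanford et al., 2024];
- polynomial fingerprints of multisets [Lipton, 1989].

## 2 Preliminaries

Logarithms are to base 2. Implied constants are absolute unless we fix some parameters explicitly.

### 2.1 Transformers

We use the architecture of Wang and Lin [2025]. Let $\sigma(t)=\max\{t,0\}$, and let $z_1,z_2,\dots\in\mathbb R^D$ be the columns of $Z$.

**Self-attention layer:** A layer with $H$ heads computes

$$
\mathcal F_{SA}(Z)_{:,k}=z_k+\sum_{h=1}^H\sum_l\sigma(z_l^\top A_hz_k)\,V_hz_l .
$$

Here $A_h,V_h\in\mathbb R^{D\times D}$ are arbitrary, with $A_h$ standing for the product of the transposed key matrix and the query matrix.

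**Feed-forward layer:** Each column is mapped to $\mathcal F_{FF}(z)=z+\mathbf W_2\,\sigma(\mathbf W_1z)$, with hidden dimension $4D$.

A Transformer $T\in\mathcal T(D,H,L)$ consists of a token-wise affine embedding $\mathcal E:\mathbb R^d\to\mathbb R^D$ and a composition $g$ of $L\ge1$ layers $\mathcal F_{FF}\circ\mathcal F_{SA}$. Each layer has $\Theta(W)$ weights, where $W:=HD^2$.

### 2.2 Prompts and Autoregressive Generation

For a prompt $P\in\mathbb R^{D\times M}$ with $M\ge0$ and an input $X\in\mathbb R^{d\times N}$, let $T_P(X)$ be the last $N$ columns of $g([P,\mathcal E(X)])$. Generation starts from $Z=[P,\mathcal E(X)]$. Each step appends the last column of $g(Z)$ to $Z$.

### 2.3 Contextual Mappings

**Definition 2.1.** The map $T_P$ is a *contextual mapping* for $\mathcal X\subset[0,1]^{d\times N}$ if, for $X,X'\in\mathcal X$, the equality $T_P(X)_{:,k}=T_P(X')_{:,l}$ implies that $X_{:,k}=X'_{:,l}$ and that $X,X'$ agree up to a permutation of columns.

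Let $L^*(N,D,H,M)$ be the least $L$ such that every finite $\mathcal X$ has a contextual mapping with $T\in\mathcal T(D,H,L)$ and a prompt of length $M$.

Since $\mathcal X$ may contain all length-$N$ sequences over a finite vocabulary, one such map serves every dataset over that vocabulary.

## 3 The Depth of ReLU Transformers for Contextual Mapping

We consider labelled data under the conditions of Wang and Lin [2025].

**Assumption 3.1.** The inputs form a finite subset of $[0,1]^{d\times N}$, and no two agree up to a permutation. Each token has a label, and equal tokens in the same input have equal labels.

We say that $T_P$ *memorizes* the data *with readout* $\varphi$ if applying the function $\varphi$ to every output column gives the correct label. Under Assumption 3.1, a contextual mapping always has such a readout. We begin with the simplest case of our result. Throughout, $D_0\ge8$ is an absolute constant.

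**Proposition 3.1.** *For fixed $D\ge D_0$ and $H\ge1$, we have $L^*(N,D,H,0)=\Theta(\sqrt{\log N})$.*

This rests on two lemmas. The first bounds the number of bits that a token can retain about its context. For $b\in\{0,1\}^{N-1}$, put $b_N=0$ and let $X_b$ have columns

$$
(X_b)_{:,k}=\frac{2k-b_k}{2N}\,e_1,\qquad k=1,\dots,N.
$$

These $2^{N-1}$ inputs are distinct as multisets and share their last token. Their tokens are nonzero and do not repeat, so one Softmax layer separates them.

**Lemma 3.1.** *Let $p=12WL+MD$, $G=10HD^5(N+M)$, and*

$$
\beta(M)=2\cdot3^LD\binom{p+3^{L+1}}{p}\log G .
$$

1. *For fixed $T\in\mathcal T(D,H,L)$ and $P\in\mathbb R^{D\times M}$, each column of $g([P,\mathcal E(X_b)])$ takes at most $2^{\beta(M)}$ values as $b$ varies.*
2. *As $T$, $P$ and $\varphi:\mathbb R^D\to\{1,2\}$ vary, at most $6^{2^{\beta(M)}}$ labelings $b\mapsto\varphi(T_P(X_b)_{:,N})$ arise.*

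The second lemma is the construction. Write

$$
\kappa=\log\Big(2+\frac{\log N}{\log(W+M)}\Big).
$$

**Lemma 3.2.** *Let $N\ge2$, $D\ge D_0$, $M\le N$ and $\Delta=\lfloor D/4\rfloor$. Let $\tau,B$ be positive integers and $J\ge1$ a power of two, with*

$$
JB\le\Delta M+\tau H\Delta^2,\qquad (2^\tau B)^J\ge2N. \tag{3.1}
$$

*Then every finite $\mathcal X\subset[0,1]^{d\times N}$ has a contextual mapping with prompt length $M$ and $O(\tau+\log J+\kappa)$ layers. One output coordinate suffices.*

The two lemmas match in every regime.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. For $d\ge1$, $N\ge2$, $D\ge D_0$, $H\ge1$ and $M\ge0$, put*

$$
\Phi(M)=\frac{\log N}{\sqrt{W\log N}+MD}+\log\Big(2+\frac{\log N}{\log(W+M)}\Big).
$$

1. *If $L\ge C\Phi(M)$, every finite $\mathcal X\subset[0,1]^{d\times N}$ has a contextual mapping with $T\in\mathcal T(D,H,L)$ and prompt length $M$.*
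2. *If $L\le c\Phi(M)$, there is a dataset with two labels, satisfying Assumption 3.1, that no such $T_P$ memorizes with any readout.*

*In particular, $L^*(N,D,H,M)=\Theta(\Phi(M))$.*

The proofs are in Appendix B. Both directions count monomials in the weights. On the inputs $X_b$, each output is an integer polynomial of degree $2^{O(L)}$ in $O(WL+MD)$ real parameters. There are only $2^{O(WL^2+MDL)}$ such monomials, and their coefficients must record $N-1$ bits. Depth contributes once to the number of variables and once to the logarithm of the degree, which explains the square root.

Conversely, we give every distinct token of the input its own monomial, and sum the tokens with these monomials as weights. The resulting polynomial determines the input. The difficulty is to produce up to $N$ different monomials in far fewer than $\log N$ layers, when a token may have only constantly many coordinates. We use the input sequence itself as memory. Tokens compute their ranks, fetch one parameter each, and build tables of monomials whose size roughly squares in each round.

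**Remark 3.1.** The lower bound survives any attention mask, since a mask only deletes terms. It also survives an embedding that is affine in the position $k$, as in Appendix C of Wang and Lin [2025]. This adds $D$ parameters with integer coefficients at most $N$, for which $p$ and $G$ leave room when $D\ge2$.

## 4 Trading Layers for Prompts and Generation Steps

### 4.1 Prompts

Table 1 evaluates Theorem 3.1 for fixed $D\ge D_0$ and $H$, as $N\to\infty$.

Table 1: **Optimal depth** for different prompt lengths.

| Prompt length | Number of layers |
|---|---|
| $M\le\sqrt{\log N}$ | $\Theta(\sqrt{\log N})$ |
| $\sqrt{\log N}\le M\le\log N/\log\log N$ | $\Theta(\log N/M)$ |
| $\log N/\log\log N\le M\le2^{\sqrt{\log N}}$ | $\Theta(\log\log N)$ |
| $M=\lceil N^\gamma\rceil$, for fixed $0<\gamma\le1$ | $\Theta(\log(2+1/\gamma))$ |

Thus, at a fixed and sufficiently large depth $L$, the shortest sufficient prompt has length $N^{2^{-\Theta(L)}}$. No generation is needed, and the number of sequences plays no role.

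### 4.2 Generation Steps

Generating $K$ tokens runs $KL$ layers in succession, so one might hope that $O(\sqrt{\log N})$ steps would suffice. They do not.

**Theorem 4.1.** *Let $N\ge2$, $D\ge D_0$, $T\in\mathcal T(D,H,L)$ and $P\in\mathbb R^{D\times M}$. If the list of the first $K$ generated tokens is different for every input $X_b$, then $L=\Omega(\Phi(M+K))$. In particular, for fixed $D,H,L$ we have $M+K\ge N^{\Omega(1)}$ as $N\to\infty$.*

The proof is in Appendix C. The contrast with depth arises because the data tokens restart from their embeddings at every step, so tables stored in them are lost.

## 5 Conclusion

ReLU attention has a provable disadvantage against Softmax in separating contexts. No ReLU Transformer of fixed size, with a prompt of fixed length, handles all sequence lengths, even with exact real weights. The gap closes after only $\Theta(\sqrt{\log N})$ narrow layers, whereas closing it at fixed depth takes a prompt or a layer size polynomial in $N$.

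**Limitations:** The construction uses exact arithmetic and weights whose magnitudes depend on the data. We make no claim about numerical stability or training. The result is a worst-case statement, and the hard dataset has exponentially many sequences. We have not optimized the constants or proved an upper bound matching Theorem 4.1 in $K$.

# Appendix

## A Construction of Layers

We call the $D$ coordinates *registers*. One register equals $1$ on every token. Let $\alpha,\alpha',\gamma$ be linear forms on $\mathbb R^D$, let $V$ be a matrix, and let $v$ be a vector. We use two instructions, each applied to all tokens at once:

$$
\text{sum:}\quad z_k\leftarrow z_k+\gamma(z_k)\sum_l\mathbf 1[\alpha(z_l)\le\alpha'(z_k)]\,Vz_l,
$$

$$
\text{gate:}\quad z_k\leftarrow z_k+\gamma(z_k)\,\mathbf 1[\alpha'(z_k)\ge0]\,v .
$$

A *batch* is a collection of instructions that write only to registers which none of them reads.

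**Lemma A.1.** *On a finite set of inputs, a batch of $s$ sums can be implemented exactly by $\lceil2s/H\rceil$ layers. A batch of $s$ gates can be implemented by $O(1+s/\max\{H,D\})$ layers. Replacing a register by a linear form of the registers takes one layer.*

*Proof.* The quantities $t=\alpha'(z_k)-\alpha(z_l)$ and $\gamma=\gamma(z_k)$ take finitely many values. Choose $\Lambda\ge\max|\gamma|$. Then choose $\lambda>0$ such that $\lambda t\le-2\Lambda$ for every negative value of $t$. On all values that occur,

$$
\gamma\,\mathbf 1[t\ge0]=\sigma(\lambda t+\Lambda+\gamma)-\sigma(\lambda t+\Lambda).
$$

Because of the constant register, both arguments are bilinear in $(z_l,z_k)$. A sum therefore takes two heads, with value matrices $V$ and $-V$. The heads of a batch may be spread over consecutive layers, since their inputs do not change. Unused weights are set to zero.

The same identity implements a gate with two feed-forward neurons. A gate is also a sum, with $\alpha=0$ and $Vz_l$ equal to $v$ divided by the number of tokens. Using the cheaper option proves the second claim. The last claim follows from $t=\sigma(t)-\sigma(-t)$. ∎

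Scratch registers are erased after use. Apart from three blocks of $\Delta=\lfloor D/4\rfloor$ registers, the construction uses an absolute constant number of registers at any time. We choose $D_0$ so that these fit in the remaining quarter.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Write $\mathcal E\big(\tfrac{i}{2N}e_1\big)=iu+v$. Collect the entries of $u$, $v$, $P$ and all layer matrices in a vector $\theta$. Its length is

$$
2D+MD+L(2HD^2+8D^2)\le p.
$$

Define the *norm* of a polynomial as the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Step 1: Symbolic evaluation.** Fix $b$ and the value of $\theta$. Run the network on formal polynomials in $\theta$. At each ReLU, keep the incoming polynomial if its value at $\theta$ is positive, and replace it by zero otherwise. All polynomials obtained have integer coefficients and evaluate to the true activations.

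The initial entries have degree at most $1$ and norm at most $2N+1\le G$. Suppose that the entries entering a layer have degree at most $e$ and norm at most $\Gamma\ge1$.

- An attention score has degree at most $2e+1$ and norm at most $D^2\Gamma^2$.
- After attention, an entry has degree at most $3e+2$ and norm at most $2H(N+M)D^3\Gamma^3$.
- The feed-forward layer adds at most $2$ to the degree and multiplies the norm bound by at most $1+4D^2\le5D^2$.

Hence all entries and all ReLU arguments in this layer have degree at most $3e+4$ and norm at most $G\Gamma^3$. By induction, all entries and ReLU arguments in the network lie in the set $\mathcal P$ of integer polynomials of degree at most $3^{L+1}-2$ and norm at most $G^{2\cdot3^L-1}$.

**Step 2: Counting.** There are at most $\binom{p+3^{L+1}}{p}$ monomials, and each coefficient has at most $G^{2\cdot3^L}$ possible values. Thus $|\mathcal P|^D\le2^{\beta(M)}$, which proves part 1.

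For part 2, note that $\mathcal P$ depends on neither $b$ nor the value of $\theta$. The signs of the members of $\mathcal P$ at $\theta$ determine the symbolic run for every $b$. These signs, together with the function $Q\mapsto\varphi(Q(\theta))$ on $\mathcal P^D$, determine the labeling. The number of labelings is therefore at most $3^{|\mathcal P|}2^{|\mathcal P|^D}\le6^{2^{\beta(M)}}$. ∎

### B.2 Proof of Lemma 3.2

We describe a program of sums and gates involving indeterminates $\theta$ and $\eta$. No comparison will depend on them. Hence, for each input, every register is a polynomial in $(\theta,\eta)$. At the end we choose real values for the indeterminates and apply Lemma A.1.

Let $N'=N+M\le2N$. Choose a linear functional that is injective on the finitely many tokens occurring in $\mathcal X$. The embedding writes its value in a register $x$, sets the constant register to $1$, and sets all others to $0$. The prompt tokens receive distinct values of $x$, smaller than those of all data tokens.

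For a given input, let $\xi_0<\dots<\xi_{R-1}$ be the distinct values of $x$ among the $N'$ tokens. The tokens with value $\xi_r$ form *cell* $r$, and we denote their number by $m_r$. Tokens in one cell always have identical registers. The prompt occupies cells $0,\dots,M-1$.

We have $\mathbf 1[x_l=x_k]=\mathbf 1[x_l\le x_k]+\mathbf 1[-x_l\le-x_k]-1$. For any two registers $u,v$, three sums therefore compute

$$
m_ru_rv_r\quad\text{in cell } r.
$$

We call this operation a *product*. Taking $u=v=1$ gives a register $m$ holding $m_r$.

**Step 1: Inverting multiplicities.** Put $\varepsilon=1/(100N')$. In $O(\kappa)$ layers we compute a register $y$ with

$$
1-\varepsilon\le m_ry_r\le1\quad\text{in every cell.}\tag{B.1}
$$

Let $\omega=\max\{H,D,M\}$, and let $s\ge0$ be the least integer with $\omega^{2^s}\ge100N'$. Since $W+M\le\omega^4$, we have $s=O(\kappa)$.

Start with $y=1/N'$ and $q=m/N'$, so that $q=my\in[\omega^{-2^s},1]$. For $t=s-1,\dots,0$, use gates to multiply both $y$ and $q$ by $\omega^{2^t}$ whenever $q\le\omega^{-2^t}$. After stage $t$ we have $q\in[\omega^{-2^t},1]$, so at the end $q\in[1/\omega,1]$.

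Next replace $y$ by

$$
y+\sum_{i=1}^{\omega}\big(\omega^{i/\omega}-\omega^{(i-1)/\omega}\big)\,y\,\mathbf 1[q\le\omega^{-i/\omega}].\tag{B.2}
$$

If $\omega\in\{H,D\}$, a batch of $\omega$ gates computes the added term. If $\omega=M$, let the $i$-th prompt token store the $i$-th coefficient and threshold in two registers that vanish on data tokens. A single sum then computes the term. Either way, (B.2) takes $O(1)$ layers.

The expression telescopes to $\omega^{i_*/\omega}y$, where $i_*$ is the largest $i\in\{0,\dots,\omega\}$ with $q\le\omega^{-i/\omega}$. The new $y$ thus satisfies

$$
0\le1-my\le1-\omega^{-1/\omega}\le\frac{\ln\omega}{\omega}\le\omega^{-1/2}.
$$

Finally, the Newton update $y\leftarrow2y-my^2$ takes one product and squares the error $1-my$. After $s+1$ updates the error is at most $\omega^{-2^s}\le\varepsilon$.

**Step 2: Addressing cells.** Compute $\rho_k=\sum_ly_l\,\mathbf 1[x_l<x_k]$ with two sums. By (B.1), this register lies in $[(1-\varepsilon)r,\,r]$ in cell $r$.

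Let $U\ge1$ be an integer, and let tokens $k,l$ lie in cells $r,r'$. Then

$$
U\rho_l\le\rho_k+\tfrac12\iff Ur'\le r .
$$

Indeed, $Ur'\le r$ gives $U\rho_l\le r\le\rho_k+0.01$. On the other hand, $Ur'\ge r+1$ gives $U\rho_l\ge(1-\varepsilon)(r+1)\ge\rho_k+0.99$. Consequently,

$$
\sum_ly_l\Big(\mathbf 1[U\rho_l\le\rho_k+\tfrac12]-\mathbf 1[\rho_l\le\tfrac12]\Big)=\sum_{r'=1}^{\lfloor r/U\rfloor}m_{r'}y_{r'},
$$

which is within $\varepsilon r/U\le0.01/U$ of $\lfloor r/U\rfloor$.

An *address* is a function

$$
a(r)=c_0+\sum_{i=1}^3c_i\lfloor r/U_i\rfloor
$$

with integer coefficients and $|c_i|\le U_i$ for $i=1,2,3$. In $O(1)$ layers we can compute a register $\tilde a$ within $0.03$ of $a(r)$. Then, exactly,

$$
\mathbf 1[r'=a(r)]=\mathbf 1[\rho_l\le\tilde a_k+\tfrac12]-\mathbf 1[\rho_l\le\tilde a_k-\tfrac12].
$$

Two sums therefore perform a *lookup*. If $0\le a(r)<R$, cell $r$ receives $m_{a(r)}Vz$, where $z$ is the state of cell $a(r)$. Otherwise it receives zero. In the same way, two gates add a linear form to a register in exactly those cells where $a(r)$ equals a given integer.

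We say that a cell *holds* a monomial in $\theta$ if a specified register equals that monomial times a positive number. This number may depend on the cell and the input, but not on $\theta$. The multiplicities introduced by products and lookups are then harmless.

**Step 3: Loading one variable into each cell.** Let $p=\Delta M+\tau H\Delta^2$. Arrange the indeterminates $\theta_0,\dots,\theta_{p-1}$ in columns

$$
\Theta_c=(\theta_{c\Delta},\dots,\theta_{c\Delta+\Delta-1})^\top,\qquad0\le c<M+\tau H\Delta .
$$

For $c<M$, the prompt token in cell $c$ stores $\Theta_c$ in block 1. This block vanishes on data tokens. Index the coordinates of each block from $0$. Using $2\Delta$ gates, write the $r$-th basis vector in block 2 of each cell $r<\Delta$, and leave this block zero in all other cells.

Now add the results of the following lookups to block 3:

- block 1 at address $\lfloor r/\Delta\rfloor$;
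- for each $0\le j<\tau H$, block 2 at address $\lfloor r/\Delta\rfloor-M-j\Delta$, with a value matrix sending the $i$-th basis vector to $\Theta_{M+j\Delta+i}$.

All these addresses are at most $r$, so every nonnegative one refers to an existing cell. If $r<p$, exactly one lookup is nonzero, and it returns a positive multiple of $\Theta_{\lfloor r/\Delta\rfloor}$. The addresses differ by constants, so they share one register. The lookups form a batch of $2(\tau H+1)$ sums, which takes $O(\tau)$ layers.

Another $2\Delta$ gates select coordinate $r-\Delta\lfloor r/\Delta\rfloor$ of block 3. Every existing cell $r<p$ now holds $\theta_r$.

**Step 4: Taking powers.** For $0\le e\le\tau$ and $0\le r<2^ep$, define

$$
\mu_e(r)=\theta_{\lfloor r/2^e\rfloor}^{\;2^e+(r\bmod2^e)} .
$$

For each $e$, these monomials are distinct and nonconstant. They satisfy $\mu_0(r)=\theta_r$ and

$$
\mu_{e+1}(r)=\mu_e(\lfloor r/2\rfloor)^2\;\mu_0(\lfloor r/2^{e+1}\rfloor)^{\,r\bmod2}.
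$$

One round of this recursion takes two lookups at addresses at most $r$, a constant number of gates on the parity $r-2\lfloor r/2\rfloor$, and two products. Only the registers for $\mu_0$ and the current $\mu_e$ are kept. After $O(\tau)$ layers, every existing cell $r<2^\tau p$ holds $\mu_\tau(r)$.

**Step 5: Merging tables.** For $0\le t\le\log J$, put

$$
U_t=(2^\tau B)^{2^t},\qquad S_t=2^{-t}J\,U_t .
$$

By (3.1), $S_0\le2^\tau p$ and $S_{\log J}\ge2N\ge R$.

We define monomials $f_t(r)$ for $0\le r<S_t$, divided into consecutive *groups* of $U_t$ indices. Set $f_0(r)=\mu_\tau(r)$. For $0\le j<2^{-t-1}J$ and $0\le v_0,v_1<U_t$, set

$$
f_{t+1}(jU_t^2+v_1U_t+v_0)=f_t(2jU_t+v_0)\,f_t\big((2j+1)U_t+v_1\big).\tag{B.3}
$$

At each level, the monomials are distinct and nonconstant, and different groups use disjoint sets of variables. At level $0$ this holds because group $j$ uses $\theta_{jB},\dots,\theta_{(j+1)B-1}$. The property passes to the next level because the two factors in (B.3) use disjoint variables, so the product determines both.

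In terms of $r=jU_t^2+v_1U_t+v_0$, the two arguments on the right of (B.3) are

$$
r-U_t\lfloor r/U_t\rfloor+2U_t\lfloor r/U_t^2\rfloor
\quad\text{and}\quad
U_t+\lfloor r/U_t\rfloor+U_t\lfloor r/U_t^2\rfloor .
$$

Both are addresses because $U_t\ge2$, and both lie in $[0,S_t)$ when $r<S_{t+1}$. Each level thus takes two lookups and one product. The program runs all levels, in $O(\log J)$ layers.

An input with few distinct tokens may lack the cells that a late level looks up. Let $t_*$ be the least $t$ with $R\le S_t$. For $t<t_*$, all cells below $S_t$ exist. By induction, at every level $t\le t_*$, each cell $r<\min\{R,S_t\}$ holds $f_t(r)$. In particular, **at level $t_*$ all $R$ cells hold distinct monomials.**

**Step 6: Reading out the context.** Initialize an output register to $x_k+\eta_*\sum_ly_l$. At each level $t$, let $u$ be the current table register. Use products to compute $mu$ and $mxu$, and add

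$$
\eta_{t,0}\sum_lu_l+\eta_{t,1}\sum_l(mu)_l+\eta_{t,2}\sum_l(mxu)_l
$$

to the output of every token. The sums run over all tokens, and the $\eta$'s are new indeterminates. This costs $O(1)$ layers per level.

The final output polynomial at token $k$ determines both the token and its context, as follows.

- Its value at $\eta=0$ is $x_k$.
- The coefficient of $\eta_*$ lies in $[R-0.01,R]$. It determines $R$, and hence $t_*$.
- For $r<R$, the coefficients of $\eta_{t_*,i}\,f_{t_*}(r)$ for $i=0,1,2$ form a positive multiple of $(1,m_r,m_r\xi_r)$. They determine $m_r$ and $\xi_r$.

Different pairs of a token and a multiset therefore give different polynomials. Only finitely many pairs occur in $\mathcal X$, so the product of all pairwise differences is a nonzero polynomial. Fix real $(\theta,\eta)$ at which it does not vanish. Lemma A.1 turns the program into a contextual mapping with $O(\kappa+\tau+\log J)$ layers. ∎

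### B.3 Proof of Theorem 3.1 and Proposition 3.1

**Step 1: Upper bound.** A zero token remains zero and has no effect on other tokens, so prompts can be padded. Layers can be padded with identities. Since $\Phi(N)=O(1)$ and $\Phi\ge1$ always, we may assume $M\le N$.

Put $\nu=\log(2N)$ and $p_1=\Delta M+H\Delta^2\ge4$. As $\Delta\ge D/8$, we have $W+M\le64p_1\le p_1^4$. Let $J_1\ge1$ be the least power of two with $J_1\log p_1\ge2\nu$. Then $\log J_1=O(\kappa)$.

*Case 1: $p_1\ge4J_1^2$.* Take $\tau=1$, $J=J_1$ and $B=\lceil\sqrt{p_1}\rceil$. Then $JB\le p_1$ and $B^J\ge2^\nu$. So (3.1) holds, and Lemma 3.2 gives $O(\kappa)$ layers.

*Case 2: $p_1<4J_1^2$.* Take $B=1$. Let $\tau$ be the least positive integer with

$$
\tau(\Delta M+\tau H\Delta^2)\ge2\nu,
$$

and let $J$ be the largest power of two not exceeding $\Delta M+\tau H\Delta^2$. Then $\tau J\ge\nu$, so (3.1) holds. Moreover,

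$$
\tau\le1+\min\Big\{\sqrt{\tfrac{2\nu}{H\Delta^2}},\ \tfrac{2\nu}{\Delta M}\Big\}=O(\Phi(M)),
$$

where the second entry is infinite if $M=0$. Also $\log J\le\log(\tau p_1)\le\log\tau+2+2\log J_1=O(\Phi(M))$. Lemma 3.2 now proves part 1.

**Step 2: Estimating $\beta$.** We claim that

$$
(M+1)\beta(M)>N-3\quad\Longrightarrow\quad\Phi(M)=O(L).\tag{B.4}
$$

The hypothesis gives $N\le4(M+1)\beta(M)$. Take $p$ and $G$ as in Lemma 3.1. Since $\log G=O(\sqrt N\log(W+M))$, dividing by $\sqrt N$ and taking logarithms gives

$$
\log N=O\Big(L+\log(W+M)+\log\tbinom{p+3^{L+1}}{p}\Big).
$$

The last logarithm is at most $p\log(1+3^{L+1})$, and also at most $3^{L+1}\log(1+p)$. These two estimates yield, respectively,

$$
\log N=O(WL^2+MDL)\quad\text{and}\quad\log N=O\big(4^L\log(W+M)\big).
$$

By the first, either $WL^2=\Omega(\log N)$ or $MDL=\Omega(\log N)$. In both cases the first term of $\Phi(M)$ is $O(L)$. By the second, so is the other term. This proves (B.4).

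**Step 3: Lower bound.** If $c$ is small enough and $L\le c\Phi(M)$, then (B.4) gives $\beta(M)\le N-3$. By Lemma 3.1, at most $6^{2^{N-3}}<2^{2^{N-1}}$ labelings of the last tokens of the inputs $X_b$ are realizable. Choose one that is not, and give all other tokens the label $1$. This dataset satisfies Assumption 3.1 and proves part 2.

A contextual mapping would memorize this dataset with some readout, so $L^*>c\Phi(M)$. Together with part 1, this gives $L^*=\Theta(\Phi(M))$. Proposition 3.1 is the case $M=0$ with $W$ fixed. ∎

## C Proof of Theorem 4.1

Fix $T$, $P$ and values for the first $t<K$ generated tokens. Since $g$ is permutation equivariant, these fixed columns may be treated as part of a prompt of length $M+t$. By Lemma 3.1, the next token takes at most $2^{\beta(M+t)}\le2^{\beta(M+K)}$ values among the inputs $X_b$ that share this history.

By induction, at most $2^{K\beta(M+K)}$ lists of $K$ tokens are generated. If the $2^{N-1}$ inputs all give different lists, then $K\beta(M+K)\ge N-1$. Applying (B.4) with $M+K$ in place of $M$ gives $\Phi(M+K)=O(L)$.

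The second term of $\Phi$ then shows that $\log(W+M+K)\ge2^{-O(L)}\log N$. For fixed $D,H,L$ and large $N$, this gives $M+K\ge N^{\Omega(1)}$. ∎
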